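# Locating Multiple Thresholds in Nonparametric Regression: Optimal Rates and Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately the thresholds of a nonparametric regression can be located when the threshold variable and the covariates are dependent in an unknown way. For regime functions of $p$ covariates with Hölder smoothness $r$, and a small jump of $L^2$ size $\kappa$, the minimax error has the order of the smaller of one and
$$
\frac1{n\kappa^2}+\frac{\kappa^{-p/r}}{n^2\kappa^4}+\frac{\kappa^{-3p/r}}{n^4\kappa^4}.
$$
The result holds whenever $r\le1$, $r\ge p/4$, or $\kappa\ge n^{-r/p}$, and so is complete for $p\le4$. One estimator attains the rate at every threshold without knowing the number of thresholds or the sizes of the jumps. We derive its limiting distribution and construct confidence sets, which remain valid when the jump is far smaller than the error in estimating either regime. We also give a necessary and sufficient condition on the design for the sequential least squares criterion to be minimized at a true threshold. The condition can fail for smooth designs, even in linear models.

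## 1 Introduction

Threshold regressions describe relationships that change when an observed variable crosses unknown values. For linear regimes, Chan (1993) shows that a threshold can be estimated with error of order $1/n$. Hansen (2000) lets the jump $\kappa$ shrink, obtains the order $1/(n\kappa^2)$, and derives likelihood ratio confidence sets. Bai (1997) and Bai and Perron (1998) estimate multiple breaks one at a time, and Hansen (1999) and Gonzalo and Pitarakis (2002) apply this sequential method to thresholds.

Later work leaves the regimes nonparametric. Henderson, Parmeter, and Su (2014) and Yu and Phillips (2018) consider one threshold in a variable that is itself a regressor, while Mohr and Selk (2020) consider a change in time. Our starting point is Chiou, Chen, and Chen (2017), who allow several thresholds in a variable that is excluded from the regressors but may depend on them. They recover the rates of the linear model under assumptions that make the jump larger than the estimation error of the regime functions. Their test, however, has power against much smaller jumps. It may therefore report a threshold whose location their theory cannot assess.

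This study finds the optimal accuracy, including in that range. The rate has three terms. The first is the rate of the linear model. The second is the cost of learning the shape of the jump. Terms of these two kinds are known for a single change in a multichannel Gaussian signal (Korostelev and Lepski, 2008; see also Fischer and Picard, 2020), and Wang and Shao (2023) obtain a related limiting distribution for a high-dimensional mean. Those models have no covariates whose distribution could shift. The third term has no counterpart in them. It arises because an unknown design can make every group of at most three neighboring observations uninformative about the location. To our knowledge, neither this rate nor a distribution theory below the estimation error has been available for threshold regression.

Dependence between the covariates and the threshold variable also affects the sequential method. Theorem 12 of Chiou et al. (2017) states that a one-threshold least squares fit converges to one of the true thresholds. We show that this requires a restriction on the design, and we identify the exact restriction.

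Section 2 sets out the model. Section 3 counts the thresholds and brackets each of them. Section 4 contains the main results, and Section 5 concludes. The Appendix gives the proofs.

## 2 Model, Assumptions, and Local Estimators

We observe $n$ independent copies of $(Y,X,Q)$, where $X\in[0,1]^p$, $Q\in[0,1)$, and
$$
Y=\sum_{j=1}^{s+1}m_j(X)\,1\{\gamma_{j-1}\le Q<\gamma_j\}+e,\qquad 0=\gamma_0<\dots<\gamma_{s+1}=1. \tag{1}
$$
The number $s\ge0$ is unknown. The jump at $\gamma_j$ is $\Delta_j=m_{j+1}-m_j$, and its size is $\kappa_j=(\int\Delta_j^2\,dx)^{1/2}$. The law of the data may depend on $n$. Define
$$
\rho_n(\kappa)=\frac1{n\kappa^2}+\frac{\kappa^{-p/r}}{n^2\kappa^4}+\frac{\kappa^{-3p/r}}{n^4\kappa^4}. \tag{2}
$$

### 2.1 Assumptions

Fix known constants $r>0$, $B\ge3$, and $0<\ell\le1/4$, and let $D=\lceil r\rceil-1$.

**Assumption 1.**

- 1-1. $(X,Q)$ has a density with $1/B\le f(x,q)\le B$.
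- 1-2. $E(e|X,Q)=0$, $E(e^4|X,Q)\le B$, and $\sigma^2(x,q)=E(e^2|X=x,Q=q)\ge1/B$.
- 1-3. The derivatives of each $m_j$ of orders $0,\dots,D$ are bounded by $B$. Those of order $D$ are Hölder continuous with exponent $r-D$ and constant $B$.
- 1-4. $\gamma_j-\gamma_{j-1}\ge\ell$ for all $j$.

**Assumption 2.** For a known $\kappa_0\in(0,1]$, which may depend on $n$:

- 2-1. $\kappa_j\ge\kappa_0$ for all $j$, and $\rho_n(\kappa_0)\le1$.
- 2-2. Either $r\le1$ or $n\kappa_0^{p/r}\ge1$.

Assumption 1 imposes no smoothness on the design density or the error variance. In Assumption 2, $\kappa_0$ is only a floor, and the rates below depend on the actual jumps. Theorem 3 shows that $\rho_n(\kappa_0)\to0$ is necessary for uniformly consistent location. If $r\ge p/4$, Assumption 2-2 follows from 2-1, because 2-1 implies $\kappa_0^{4+p/r}\ge n^{-2}$.

Fix also $\eta\in(0,1/2)$. Throughout, $c$ and $C$ are positive constants depending only on $(p,r,B,\ell,\eta)$, and $\asymp$ denotes equality up to such constants.

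### 2.2 Local Estimators

Draw independent Poisson numbers $N_0$ and $N_1$ with means $\eta n$ and $n_1=(1-2\eta)n$. The first $N_0$ observations form the *pilot sample*, and the next $N_1$ form the *main sample*. If $N_0+N_1>n$, or if a later step is undefined, the output is arbitrary.

Let $M=\lceil4/\ell\rceil$, and divide the range of $Q$ into blocks $I_b=[(b-1)/M,b/M)$. A block is *pure* if it lies within one regime. In each sample, split the observations of every block into two halves by tossing fair coins.

For a bandwidth $h$ with $1/h$ an integer, partition $[0,1]^p$ into cubes of side $h$. Let $\phi$ be an orthonormal basis of the polynomials of degree at most $D$ on the unit cube, transported to each small cube by a change of coordinates. Put
$$
\nu=\binom{p+D}{p},\qquad \lambda=nh^p,\qquad \Lambda=\max(\lambda,1),\qquad u=\min(\lambda,1)^\nu .
$$

A half-block gives a *fit* $(w,\hat m)$ as follows. Suppose that a cube contains $N\ge1$ of its observations, and that the smallest eigenvalue of $N^{-1}\sum\phi(X_i)\phi(X_i)^\top$ is at least $g_0$. On that cube, set $w=1$ and let $\hat m$ be the least squares polynomial. On all other cubes, set $w=\hat m=0$. The constant $g_0\in(0,B^{-2}/2]$ is small enough that some $\nu$ interior points satisfy the eigenvalue condition strictly.

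Consider two blocks, labeled $-$ and $+$. Their first halves give fits $(w_\pm,\hat m_\pm)$, and their second halves give $(w'_\pm,\hat m'_\pm)$. These yield two independent weighted estimates of the difference between the blocks:
$$
\tilde U=w_-w_+(\hat m_+-\hat m_-),\qquad U=w'_-w'_+(\hat m'_+-\hat m'_-). \tag{3}
$$
Multiplying independent estimates avoids the bias that squaring would introduce. The same principle underlies Chen and Qin (2010) and the double cross-fitting of Newey and Robins (2018).

## 3 Determining the Number of Thresholds

This section uses only the pilot sample. For a pair of blocks, compute
$$
T_h=u^{-4}\int U(x)\tilde U(x)\,dx
$$
for every $h\in\{1,\frac12,\frac14,\dots\}$ with $h^r\ge a_0\kappa_0$. Let $\hat h$ be the largest such $h$ with $T_h\ge Ah^{2r}$, and let $\hat h=0$ if there is none. The constant $A$ is chosen sufficiently large, and then $a_0$ sufficiently small, depending only on $(p,r,B,\ell,\eta)$.

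Flag block $b\in\{2,\dots,M-1\}$ if $\hat h>0$ for the pair $(I_{b-1},I_{b+1})$. Let $\hat s$ be the number of maximal runs of consecutive flagged blocks. If the $j$th run starts at $b$, its *bracket* is $J_j=I_{b-1}\cup\dots\cup I_{b+2}$, and its *training blocks* are $I_{b-2}$ and $I_{b+3}$. Let $\hat h_j$ be the value of $\hat h$ for the training blocks.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-C\rho_n(\kappa_0)$.*

*a) $\hat s=s$.*

*b) Each $\gamma_j$ lies in $J_j$, at distance at least $1/M$ from its ends. The training blocks lie in regimes $j$ and $j+1$.*

*c) $a_0\kappa_j\le\hat h_j^r\le(2C_1/A)^{1/2}\kappa_j$, where $C_1$ does not depend on $A$ or $a_0$.* □

## 4 Statistical Properties of the Threshold Estimators

### 4.1 The Optimal Rate

To estimate $\gamma_j$, fit its training blocks in the main sample with bandwidth
$$
h=\min(\hat h_j,h_*),\qquad h_*=1/\lceil n^{1/(2r+p)}\rceil .
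$$
Thus large jumps receive the usual bandwidth, while small jumps lead to undersmoothing. Give each main observation with $Q_i\in J_j$ the score
$$
Z_i=\tfrac12U(X_i)\big[w_-(X_i)\{Y_i-\hat m_-(X_i)\}+w_+(X_i)\{Y_i-\hat m_+(X_i)\}\big]. \tag{4}
$$
The estimator $\hat\gamma_j$ is any minimizer, over the closure of $J_j$, of
$$
G(t)=\sum_{Q_i\in J_j,\ Q_i<t}Z_i .
$$

When all weights equal one, the score is the estimated jump times the residual from the midpoint of the two regimes. The separate weights matter when the cubes are sparsely occupied. If $r\le1$, they allow a nonzero score with only three other observations in the cube.

**Theorem 2.** *Under Assumptions 1 and 2, for every $K\ge1$,*
$$
P\big\{\hat s=s\text{ and }|\hat\gamma_j-\gamma_j|\le K\rho_n(\kappa_j)\text{ for all }j\big\}\ge1-\frac CK-C\rho_n(\kappa_0)^{1/2}.\quad\square
$$

The rate cannot be improved, even if the number of thresholds and the size of the jump are known.

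**Theorem 3.** *For every $r>0$ and $p\ge1$, there is $c>0$ such that, for $n\ge1/c$ and $0<\kappa\le c$,*
$$
\inf_{\tilde\gamma}\ \sup_P\ P\big\{|\tilde\gamma-\gamma_1|\ge c\min(1,\rho_n(\kappa))\big\}\ge\tfrac13 .
$$
*The infimum is over all estimators. The supremum is over the laws satisfying Assumption 1 with $s=1$ and $\kappa_1=\kappa$.* □

Table 1 expresses the rate for small effects $\kappa=n^{-\alpha}$. The assumptions of Chiou et al. (2017) confine their results to the first row.

**Table 1.** Order of $\rho_n(n^{-\alpha})$

| Range of $\alpha$ | Order |
|---|---|
| $0\le\alpha\le r/(2r+p)$ | $n^{-1+2\alpha}$ |
| $r/(2r+p)\le\alpha\le r/p$ | $n^{-2+(4+p/r)\alpha}$ |
| $\alpha\ge r/p$ | $n^{-4+(4+3p/r)\alpha}$ |

If $r\ge p/4$, uniformly consistent location is therefore possible exactly when $\kappa\gg n^{-2r/(4r+p)}$. If $r\le\min(1,p/4)$, it is possible exactly when $\kappa\gg n^{-4r/(4r+3p)}$. Both boundaries lie below the error $n^{-r/(2r+p)}$ of estimating a regime function.

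In the remaining case, $1<r<p/4$ with $\kappa<n^{-r/p}$, we prove only the lower bound, and we do not claim that it is sharp. For variance estimation, Aronow and Lopatto (2026) find that the exponent changes form in this range of $r$.

### 4.2 Limiting Distribution and Confidence Sets

For inference we add a continuity condition. It allows the design and the variance to jump at the thresholds.

**Assumption 3.**

- 3-1. $\rho_n(\kappa_0)\to0$.
- 3-2. For a fixed function $\omega$ with $\omega(0+)=0$, all $x$, and all $q,q'$ in the same regime,
$$
|f(x,q)-f(x,q')|+|\sigma^2(x,q)-\sigma^2(x,q')|\le\omega(|q-q'|).
$$

Fix $j$ and consider any sequence of laws with $s\ge j$. Let $f_Q$ be the density of $Q$. With expectations conditional on the pilot sample, define
$$
\mu_\pm=\pm\lim_{q\to\gamma_j\pm}f_Q(q)E(Z|Q=q),\qquad V_\pm=\lim_{q\to\gamma_j\pm}f_Q(q)E(Z^2|Q=q),\qquad \tau_n=\frac{V_-}{4n_1\mu_-^2}.
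$$
For independent standard Brownian motions $B_1$ and $B_2$, let $\mathcal L(\xi,\varphi)$ be the law of the maximizer of
$$
z\mapsto\begin{cases}B_1(-z)-|z|/2,&z<0,\\ \sqrt\varphi\,B_2(z)-\xi z/2,&z\ge0.\end{cases} \tag{5}
$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\kappa_j\to0$.*

*a) With probability tending to one, $\tau_n\asymp\rho_n(\kappa_j)$ and $\mu_+/\mu_-\asymp V_+/V_-\asymp1$. The Prokhorov distance between the law of $(\hat\gamma_j-\gamma_j)/\tau_n$ given the pilot sample and $\mathcal L(\mu_+/\mu_-,V_+/V_-)$ tends to zero in probability.*

*b) If also $\kappa_jn^{r/(2r+p)}\to\infty$, then, up to factors $1+o_p(1)$,*
$$
\mu_\pm=\tfrac12\int\Delta_j^2(x)f(x,\gamma_j\pm)\,dx,\qquad V_\pm=\int\Delta_j^2(x)\sigma^2(x,\gamma_j\pm)f(x,\gamma_j\pm)\,dx.\quad\square
$$

When $f$ and $\sigma^2$ are continuous across $\gamma_j$, part b) recovers the limit of Hansen (2000) and Chiou et al. (2017), with sample size $n_1$. Part a) shows that a limit of the same type persists for smaller jumps, on a different scale.

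Confidence sets can be computed without deciding which row of Table 1 applies. Put $\hat\delta=\rho_n(\hat h_j^r)^{1/2}$ and $\hat J=[\hat\gamma_j-\hat\delta,\hat\gamma_j+\hat\delta]$. Let $\hat\theta_\pm=\pm2\sum Z_i/\sum Z_i^2$, where the sums run over the right half of $\hat J$ for $+$ and the left half for $-$. Set $\hat\theta=\min(\hat\theta_-,\hat\theta_+)$.

We use a one-sided version of the transformation of Catoni (2012): $\psi(y)=y$ for $y\le0$, and $\psi(y)=\log(1+y+y^2/2)$ for $y>0$. For $t\in\hat J$, define
$$
LR_j(t)=2\max_{t'\in\hat J}\ \sum_{\min(t,t')\le Q_i<\max(t,t')}\psi\big(\operatorname{sgn}(t-t')\,\hat\theta Z_i\big).
$$

**Theorem 5.** *Under Assumptions 1–3, for every $z>0$, the set $\mathcal C_j=\{t\in\hat J:LR_j(t)\le z\}$ satisfies*
$$
\liminf_{n\to\infty}P(\gamma_j\in\mathcal C_j)\ge(1-e^{-z/2})^2,\qquad \operatorname{diam}\mathcal C_j=O_p(\rho_n(\kappa_j)).\quad\square
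$$

Thus the critical values of Hansen (2000) apply. The sequence of laws is arbitrary, so coverage is uniform over fixed and shrinking jumps.

The laws used to prove the first two terms of Theorem 3 satisfy Assumption 3-2. Hence the scale $\rho_n(\kappa_j)$ remains optimal under that assumption when $\kappa_j\ge n^{-r/p}$. We do not claim this for the third term.

### 4.3 Sequential Method

We now explain why Section 3 does not use sequential least squares. Let $\mathcal M$ be a nonzero closed subspace of $L^2(P_X)$ containing the regime functions. The whole space gives the nonparametric model, and the affine functions give the linear model. The population criterion of a one-threshold fit is
$$
S(t)=\min_{g,k\in\mathcal M}E\big[Y-g(X)1\{Q<t\}-k(X)1\{Q\ge t\}\big]^2,\qquad 0<t<1 .
$$
The sequential method relies on $S$ being minimized at a true threshold.

Define operators on $\mathcal M$ by $\langle g,\mathsf F(q)k\rangle=E[g(X)k(X)1\{Q<q\}]$ and $\bar{\mathsf F}=I-\mathsf F$. Primes denote derivatives in $q$. Consider the condition that, for every $q\in(0,1)$, some real number $\varsigma$ satisfies
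$$
\mathsf F''-2\mathsf F'\mathsf F^{-1}\mathsf F'\ \preceq\ \varsigma\,\mathsf F'\ \preceq\ \mathsf F''+2\mathsf F'\bar{\mathsf F}^{-1}\mathsf F'. \tag{6}
$$

**Theorem 6.** *Let Assumptions 1-1 and 1-2 hold, and let the conditional density $f(q|x)$ and its derivative in $q$ be continuous on $[0,1]^{p+1}$.*

*a) If (6) holds, then $\inf_tS(t)=\min_jS(\gamma_j)$ for every $s\ge1$, all thresholds, and all $m_j\in\mathcal M$.*

*b) If (6) fails, then for every $s\ge2$ there are thresholds and distinct $m_j\in\mathcal M$ such that $\inf_tS(t)<\min_jS(\gamma_j)$. The $m_j$ can be taken from any dense subspace of $\mathcal M$.* □

In the nonparametric model, $\mathsf F(q)$ is multiplication by the conditional distribution function $F(q|x)$. Condition (6) then says that, for all $q,x,x'$,
$$
\partial_q\log\frac{f(q|x)}{f(q|x')}\le\frac{2f(q|x)}{F(q|x)}+\frac{2f(q|x')}{1-F(q|x')} .
$$
This holds when $X$ and $Q$ are independent, which corresponds to the setting of Bai (1997).

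For a counterexample, take $p=1$ and
$$
f(x,q)=1+(x-\tfrac12)\sin8\pi q .
$$
At $q=1/2$ we have $\mathsf F=I/2$ and $\mathsf F'=I$. Thus (6) requires the values of $\langle g,\mathsf F''g\rangle$ on unit vectors to lie in an interval of length $8$. The unit vectors $\{1\pm\sqrt3(2x-1)\}/\sqrt2$ give $\pm4\pi/\sqrt3$, which differ by more than $14$. The condition therefore fails for every $\mathcal M$ containing the affine functions.

With $s=3$ and polynomial regimes, this contradicts Theorem 12(a) of Chiou et al. (2017). Their proof differentiates the slope of $S$ while holding the factor $f(x,\gamma)$ fixed, a step that is harmless under independence but not in general.

## 5 Conclusion

We have found the minimax rate for locating the thresholds of a nonparametric regression under an unknown dependent design. Thresholds can be located, with valid confidence sets, when the jump is much smaller than the error in estimating the regimes. We have also characterized the designs for which the sequential least squares criterion is always minimized at a true threshold.

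The results assume independent observations and known bounds on smoothness and spacing, and the tuning constants have not been calibrated numerically. The exact rate for $1<r<p/4$ and $\kappa<n^{-r/p}$ remains open.

## Appendix

By Chebyshev's inequality, $P(N_0+N_1>n)\le C/n\le C\rho_n(\kappa_0)$. In analyzing the procedure, we may therefore extend the data to an infinite i.i.d. sequence. The pilot and main samples are then independent Poisson processes. In particular, different blocks, halves, and cubes are independent.

### Proof of Theorem 1

We first bound the moments of the fits. The bounds are uniform in $x$ and $h$, and their constants do not depend on $A$ or $a_0$. The word *design* refers to all the $(X_i,Q_i)$.

**Lemma 1.** *Let $(w,\hat m)$ be a fit from a pure block with regression function $m$.*

*a) $Ew\asymp u$, $|E\,w(\hat m-m)|\le Cuh^r$, $E\hat m^4\le Cu$, and $E\operatorname{Var}(\hat m|\text{design})\ge cu/\Lambda$.*

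*b) If $\lambda\ge1$, there is a nonrandom $\bar m$ with $|\bar m-m|\le Ch^r$ and $P(w=0)+E(\hat m-\bar m)^4\le C\lambda^{-2}$.* □

*Proof.* The number $N$ of observations in a cube is Poisson with mean $\asymp\lambda$. Given $N$, the rescaled covariates are i.i.d. with density between $B^{-2}$ and $B^2$. Their population Gram matrix is at least $B^{-2}I$. Hoeffding's inequality gives $P(w=0|N)\le Ce^{-cN}$, and hence $P(w=0)\le Ce^{-c\lambda}$.

Since $w=1$ requires $N\ge\nu$, we have $Ew\le Cu$. Conversely,
$$
P(w=1,\ N\le C\Lambda)\ge cu .
$$
For large $\lambda$, this follows from the exponential bound and Markov's inequality. For bounded $\lambda$, take $N=\nu$ and use the choice of $g_0$.

On $\{w=1\}$, we have $\hat m(x)=\sum l_iY_i$, with weights $|l_i|\le C/N$ that reproduce polynomials of degree $D$. By Taylor's theorem, the conditional bias is at most $Ch^r$. The conditional fourth moment is bounded. Since $\sum l_i=1$, the conditional variance is at least $1/(BN)$. This proves a).

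For b), let $\bar m$ be the population least squares polynomial on the cube. The bound on the population Gram matrix and Taylor's theorem give $|\bar m-m|\le Ch^r$. On $\{w=1\}$,
$$
|\hat m-\bar m|\le C\Big|N^{-1}\sum\phi(X_i)\{Y_i-\bar m(X_i)\}\Big|.
$$
Given $N$, the summands are i.i.d. and centered, with bounded fourth moments. The right side thus has conditional fourth moment at most $C/N^2$. Finally, $E(N^{-2};N\ge1)\le C\lambda^{-2}$. ■

For two pure blocks with regression functions $m_\pm$, put $\Delta=m_+-m_-$, $\kappa^2=\int\Delta^2$, and $\pi_\pm=Ew_\pm$. Define
$$
W_\pm=w_-(m_\pm-\hat m_-)+w_+(m_\pm-\hat m_+),\qquad R_\pm=(w_-+w_+)^2\sigma^2(x,q)+W_\pm^2,
$$
$$
v(x)=\Delta^2(x)+h^{2r}+1/\Lambda,\qquad \bar v=\int v\,dx .
$$
Note that $U$ is independent of $(W_\pm,R_\pm)$.

**Lemma 2.** *Uniformly in $x$ and $q$:*

*a) $EU=\pi_-\pi_+\Delta+O(u^2h^r)$, $EW_\pm=\pm\pi_\mp\Delta+O(uh^r)$, and $ER_\pm\asymp u$.*

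*b) $EU^2\le Cu^2v$, $EU^4\le Cu^2v^2$, $EW_\pm^2\le Cuv$, and $ER_\pm^2\le Cu$.*

*c) $\operatorname{Var}U\le Cu^2/\Lambda$, $\operatorname{Var}(U^2)\le Cu^2v/\Lambda$, and $\operatorname{Var}W_\pm+\operatorname{Var}R_\pm\le Cu/\Lambda$.*

*d) $EU^2\ge cu^2(\Delta^2+1/\Lambda)-Cu^2h^{2r}$.* □

*Proof.* Part a) follows from Lemma 1a) and independence. So do b) and c) when $\lambda<1$, because then $\Lambda=1$ and $v\asymp1$.

If $\lambda\ge1$, then $u=1$. By Lemma 1b), each of $U$, $W_\pm$, and $w_-+w_+$ is within $C\lambda^{-1/2}$, in $L^4(P)$, of a nonrandom number. For $U$ and $W_\pm$, that number is $O(|\Delta|+h^r)$. Parts b) and c) follow, using $\operatorname{Var}(\xi^2)\le\|\xi-y\|_4^2\|\xi+y\|_4^2$ for a random variable $\xi$ and a constant $y$.

For d), the Cauchy–Schwarz inequality gives $EU^2\ge(EU)^2/(\pi_-\pi_+)$. Also $EU^2\ge E\operatorname{Var}(U|\text{design})\ge cu^2/\Lambda$. Average these two bounds. ■

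Let $\xi(x)$ and $\xi'(x)$ be independent random functions, each independent across cubes, and let $g$ be bounded and nonrandom. The Cauchy–Schwarz inequality on each cube gives
$$
\operatorname{Var}\int\xi\xi'g\,dx\le\|g\|_\infty^2h^p\int\big(\operatorname{Var}\xi\;E\xi'^2+\operatorname{Var}\xi'\;E\xi^2\big)dx. \tag{A.1}
$$
For $h$ in the grid of Section 3, Assumption 2-2 implies that $\nu=1$ or $\lambda\ge a_0^{p/r}$. Hence $u\asymp\min(\lambda,1)$. Treating $\lambda\ge1$ and $\lambda<1$ separately, we obtain
$$
\frac{h^{2r}+1/\Lambda}{nu^3h^{4r}}\asymp\rho_n(h^r). \tag{A.2}
$$

For a pure pair, $ET_h=u^{-4}\int(EU)^2$. Since $h^p/\Lambda=\min(\lambda,1)/n$, Lemma 2, (A.1), and (A.2) give
$$
\operatorname{Var}T_h\le\frac{C\bar v}{nu^3}\le C\rho_n(h^r)(\kappa^2+h^{2r})^2 .
$$
The sum of $\rho_n(h^r)$ over the grid is at most $C\rho_n(\kappa_0)$, as each term of (2) gives a geometric series. Apply Lemma 2a) and Chebyshev's inequality. With probability at least $1-C\rho_n(\kappa_0)$, all pure pairs and all grid values satisfy
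$$
c_1\kappa^2-C_1h^{2r}\le T_h\le C_1(\kappa^2+h^{2r}), \tag{A.3}
$$
where $c_1$ and $C_1$ do not depend on $A$ or $a_0$.

Take $A\ge2C_1$ and $a_0\le\min\{1/(2B),\,2^{-r}(c_1/2A)^{1/2}\}$, and assume (A.3). If $\kappa=0$, then $\hat h=0$. If $\kappa\ge\kappa_0$, consider the largest dyadic $h\le1$ with $h^{2r}\le c_1\kappa^2/(2A)$. It satisfies $h^r\ge a_0\kappa$ and $T_h\ge Ah^{2r}$. Conversely, $T_h\ge Ah^{2r}$ implies $h^{2r}\le2C_1\kappa^2/A$. These are the bounds in c).

Let $b_j$ be the index of the block containing $\gamma_j$. Assumption 1-4 gives $5\le b_j\le M-3$ and $b_{j+1}-b_j\ge4$. Block $b_j$ is flagged, since its neighbors are pure and lie in regimes $j$ and $j+1$. A block at distance at least two from every $b_j$ is not flagged. Thus there is exactly one run for each threshold, and it starts at $b_j-1$ or $b_j$. Parts a) and b) follow, and c) applies to the training blocks. ■

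### Proof of Theorem 2

Condition on a pilot sample for which the conclusions of Theorem 1 hold. Fix $j$, drop it from the notation, and put
$$
\rho=\rho_n(\kappa)\le1,\qquad \mu=u^3\kappa^2,\qquad V=u^3\bar v\ge\mu .
$$
Then
$$
V/(n\mu^2)\asymp\rho. \tag{A.4}
$$
If $h=\hat h$, this follows from (A.2), since $h^r\asymp\kappa$. Otherwise $h=h_*$ and $\kappa\ge cn^{-r/(2r+p)}$. In that case $u\asymp1$ and $\bar v\asymp\kappa^2$, so both sides have order $1/(n\kappa^2)$.

Let $\mathcal T$ denote the main data in the training blocks, including their division into halves. For $q\in J$, define
$$
d_k(q)=\int E(Z^k|X=x,Q=q,\mathcal T)f(x,q)\,dx .
$$
Below, the sign is $+$ for $q\ge\gamma$ and $-$ for $q<\gamma$.

**Lemma 3.** *If $A$ is large enough, then uniformly in $q\in J$,*
$$
\pm Ed_1\asymp\mu,\qquad Ed_2\asymp V,\qquad \operatorname{Var}d_1+\operatorname{Var}d_2\le C\rho\mu^2,\qquad Ed_4\le C\|\Delta\|_\infty^2V^3/\mu^2.\quad\square
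$$

*Proof.* Since $Z=\frac12U\{(w_-+w_+)e+W_\pm\}$, we have
$$
d_1=\tfrac12\int UW_\pm f\,dx,\qquad d_2=\tfrac14\int U^2R_\pm f\,dx,\qquad d_4\le C\int U^4R_\pm^2\,dx .
$$
Lemma 2a) gives
$$
cu^3\kappa^2-Cu^3h^{2r}\le\pm Ed_1\le Cu^3(\kappa^2+h^{2r}),
$$
with constants independent of $A$. Because $h^{2r}\le2C_1\kappa^2/A$, the first claim holds for large $A$. Lemma 2a), b), and d) give the second in the same way.

By Lemma 2 and (A.1), both variances are at most $Cu^3\bar vh^p/\Lambda\le CV/n$. Now use (A.4).

Finally, $Ed_4\le CV\sup v\le CV(\|\Delta\|_\infty^2+1/\Lambda)$. The last claim follows because $\mu/V\le1$ and $\mu/(V\Lambda)\le\kappa^2\le\|\Delta\|_\infty^2$. ■

Let $I(t)=[\min(t,\gamma),\max(t,\gamma))$. A sum over $I(t)$ means a sum over the main observations with $Q_i\in I(t)$.

**Lemma 4.** *Let $0<\epsilon<1$ and $K\ge1$. With probability at least $1-C\epsilon^{-2}(K^{-1}+\rho^{1/2})$, every $t$ in the closure of $J$ with $|t-\gamma|\ge K\rho$ satisfies*
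$$
\Big|\sum_{I(t)}Z_i-n_1\int_{I(t)}Ed_1\Big|\le\epsilon n\mu|t-\gamma|,\qquad \Big|\sum_{I(t)}Z_i^2-n_1\int_{I(t)}Ed_2\Big|\le\epsilon nV|t-\gamma|.\quad\square
$$

*Proof.* Consider one side of $\gamma$ and one shell $\delta\le|t-\gamma|\le2\delta$. Given $\mathcal T$, the observations in $J$ form a Poisson process. For $k=1,2$, the process $\sum_{I(t)}Z_i^k-n_1\int_{I(t)}d_k$ is therefore a martingale in $|t-\gamma|$, with second moment $n_1\int_{I(t)}Ed_{2k}$. By Doob's inequality, Lemma 3, and (A.4), it exceeds half the permitted error somewhere on the shell with probability at most $C\rho/(\epsilon^2\delta)$.

The remaining error is at most $n_1\int|d_k-Ed_k|$, taken over an interval of length at most $2\delta$. Its second moment is at most $Cn^2\delta^2\rho\mu^2$. It exceeds half the permitted error with probability at most $C\rho/\epsilon^2$.

Sum over $\delta=2^iK\rho\le1$, $i\ge0$. There are at most $C\log(e/\rho)$ shells, and $\rho\log(e/\rho)\le C\rho^{1/2}$. ■

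Take $\epsilon$ to be a small constant. On the event of Lemma 4, Lemma 3 gives
$$
G(t)-G(\gamma)\ge cn\mu|t-\gamma|>0\qquad\text{whenever }|t-\gamma|\ge K\rho. \tag{A.5}
$$
Hence $|\hat\gamma-\gamma|<K\rho$. A union bound over the at most $1/\ell$ thresholds, together with Theorem 1, completes the proof. ■

### Proof of Theorem 3

*Reduction to two mixtures.* Let $0<\delta\le1/4$. We compare a prior under which $\gamma_1=1/2+\delta$ (hypothesis 0) with a prior under which $\gamma_1=1/2$ (hypothesis 1). Call $[0,\frac12)$, $[\frac12,\frac12+\delta)$, and $[\frac12+\delta,1)$ slabs 1, 2, and 3.

The response takes values in $\{-1,1\}$, with conditional mean $m(x,q)$ bounded by $1/2$ in absolute value. Assumption 1-2 then holds. We give the statistician a Poisson process with intensity
$$
2n\,g(x,q)\{1+y\,m(x,q)\},\qquad \tfrac12\le g\le\tfrac32 .
$$
The density proportional to $g$ lies in $[1/3,3]$. The process has at least $n$ points except with probability at most $2/n$, and it then supplies an i.i.d. sample of size $n$.

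By Pinsker's inequality, it suffices to make the Kullback–Leibler divergence between the two Poisson mixtures at most $1/50$. For large $n$, every estimator then has error at least $\delta/2$, with probability at least $1/3$, under some law in the support of the priors.

Fix a smooth function with $L^2$ norm one and compact support in $(0,1)^p$. Let $\Psi$ consist of its copies on the cubes of side $h$, so that $\int\Psi^2=h^p$ on each cube. Consider a function equal to $\epsilon\vartheta\Psi$ on each cube, where $|\vartheta|\le2$ may vary between cubes. It satisfies Assumption 1-3 and is bounded by $1/2$ if $\epsilon\le c_0h^r$, for a small constant $c_0$. We will have $\epsilon\asymp\kappa$, and we take $1/h=\lfloor(c_0/\epsilon)^{1/r}\rfloor$. Thus $h^r\asymp\kappa$.

Both priors will be independent across cubes, so divergences add over cubes. We use the following standard identity. Let $L_H$ be the likelihood ratio of a Poisson process with mean measure $H\,d\Pi$ to one with finite mean measure $\Pi$. Under the latter law,
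$$
E_*L_HL_{H'}=\exp\int(H-1)(H'-1)\,d\Pi. \tag{A.6}
$$

*The first two terms.* Take $g=1$, $m_1=0$, and $m_2=\kappa\zeta\Psi$, with an independent fair sign $\zeta$ on each cube. Within a cube, the data outside slab 2 have the same law under both hypotheses. Let $\bar\zeta$ be the posterior mean of $\zeta$ given these data, and let $p_\pm$ be their densities given $\zeta=\pm1$. Then
$$
E\bar\zeta^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le KL(p_+,p_-)\le C\lambda\kappa^2 .
$$
By (A.6), the conditional $\chi^2$ divergence for the data in slab 2 equals
$$
\cosh y-1+\bar\zeta^2\sinh y,\qquad y=4\lambda\delta\kappa^2 .
$$
If $y\le1$, then $y\le\min(1,\lambda\kappa^2)$. The total Kullback–Leibler divergence is then at most
$$
Cn\delta\kappa^2\min(1,\lambda\kappa^2)\le C\delta/\rho',
$$
where $\rho'$ is the sum of the first two terms of (2).

Take $\delta=c\min(1,\rho')$. If $\lambda\kappa^2\le1$, then $y\le1$. Otherwise $\rho'\le C/(n\kappa^2)$, and $y\le4n\kappa^2\delta\le1$ for small $c$. This proves the bound for the first two terms.

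*The third term.* We may assume $\lambda\le1$, since otherwise the third term is at most a constant times the second. We randomize the design together with the regression functions. This device is used by Robins et al. (2009) and Aronow and Lopatto (2026), and Poisson moment matching by Valiant (2011). Here we arrange that the hypotheses agree on all groups of at most three points.

On a given cube, let $g=g_k$ on slab $k$, where $g_1,g_2,g_3$ are independent and uniform on four fixed distinct points of $[1/2,3/2]$. The monomials $\Gamma=g_1^{k_1}g_2^{k_2}g_3^{k_3}$, $0\le k_1,k_2,k_3\le3$, form a basis of the functions of $(g_1,g_2,g_3)$. There are therefore functions $\Phi_0$ and $\Phi_1$ such that, for all these monomials,
$$
E\,\Gamma\Phi_0=\operatorname{sgn}(k_1+k_2-k_3)\,E\Gamma,\qquad E\,\Gamma\Phi_1=\operatorname{sgn}(k_1-k_2-k_3)\,E\Gamma, \tag{A.7}
$$
where $\operatorname{sgn}(0)=0$. Each sign records which side of the hypothesized threshold holds a majority of the factors. Taking $k_2=0$ shows that
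$$
E(\Phi_0|g_1,g_3)=E(\Phi_1|g_1,g_3). \tag{A.8}
$$

Choose a constant $0<\beta\le1/2$ with $\beta|\Phi_0|,\beta|\Phi_1|\le1$. Under hypothesis $i$, draw a sign $\chi$ with conditional mean $\beta\Phi_i(g_1,g_2,g_3)$, and an independent fair sign $\zeta$. On the cube, set
$$
m_1=\epsilon\zeta(1-\beta\chi)\Psi,\qquad m_2=\epsilon\zeta(1+\beta\chi)\Psi,\qquad \epsilon=\kappa/(2\beta).
$$
The jump has size exactly $\kappa$.

On the part of the sample space above this cube, let $\Pi$ have density $n/2$ for each value of $y$. It has total mass $\lambda$, of which $\lambda\delta$ lies in slab 2. The relative intensity at $z=(x,q,y)$ is $H(z)=4g(1+ym)\in[1,9]$. Define
$$
D_N(z_1,\dots,z_N)=E_0\prod_{l=1}^NH(z_l)-E_1\prod_{l=1}^NH(z_l),
$$
where $E_i$ is expectation under prior $i$. These functions have three properties.

(i) *$D_N=0$ if no point lies in slab 2.* The product is then the same function of $(g_1,g_3,\chi,\zeta)$ under both hypotheses. By (A.8), this vector has the same law under both.

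(ii) *$|D_N|\le C^N\epsilon^2$.* Expand the product in powers of $\epsilon$. The constant terms agree, and the odd powers have mean zero because of $\zeta$.

(iii) *$D_N=0$ for $N\le3$.* Only the terms in $\epsilon^2$ remain. Each selects two of the points and contains the product $\Gamma$ of all $N$ design factors.

If the selected points lie on opposite sides of the hypothesized threshold, the relevant expectation is $(1-\beta^2)E\Gamma$. If both lie to its left, they form a majority. Then (A.7) gives $E_i\Gamma\chi=\beta E\Gamma$, and
$$
E_i\,\Gamma(1-\beta\chi)^2=(1+\beta^2-2\beta^2)E\Gamma=(1-\beta^2)E\Gamma .
$$
If both lie to its right, then $E_i\Gamma\chi=-\beta E\Gamma$, and $E_i\,\Gamma(1+\beta\chi)^2$ has the same value. In every case the value does not depend on $i$, which proves (iii).

Define $\tilde D_N$ in the same way with $H-1$ in place of $H$. Expanding over subsets of the points shows that it also satisfies (i)–(iii). Put $\bar L_i=E_iL_H$. Expanding the exponential in (A.6), we get
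$$
E_*(\bar L_0-\bar L_1)^2=\sum_{N\ge4}\frac1{N!}\int\tilde D_N^2\,d\Pi^N\le\sum_{N\ge4}\frac{C^N\epsilon^4N\delta\lambda^N}{N!}\le C\delta\lambda^4\kappa^4 .
$$
Since $1\le H\le9$, we have $\bar L_0\ge e^{-8\lambda}\ge e^{-8}$. The $\chi^2$ divergence in one cube thus obeys a bound of the same form. The total Kullback–Leibler divergence is at most
$$
Ch^{-p}\delta\lambda^4\kappa^4\le C\delta\,n^4\kappa^{4+3p/r}.
$$
Taking $\delta=c\min(1,n^{-4}\kappa^{-4-3p/r})$ proves the bound for the third term. The larger of the two lower bounds gives the theorem. ■

### Proof of Theorem 4

It suffices to condition on an arbitrary sequence of pilot samples satisfying the conclusions of Theorem 1. By Lemma 3 and (A.4), $\mu_\pm\asymp\mu$, $V_\pm\asymp V$, and $\tau_n\asymp\rho\to0$. Lemma 2 and Assumption 3-2 give
$$
|{\pm Ed_1(q)}-\mu_\pm|\le C\omega(|q-\gamma|)\mu,\qquad |Ed_2(q)-V_\pm|\le C\omega(|q-\gamma|)V. \tag{A.9}
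$$
Combining this with the variance bounds in Lemma 3, we obtain, for every fixed $K$,
$$
\frac1\rho\int_{|q-\gamma|\le K\rho}\Big(\frac{|{\pm d_1(q)}-\mu_\pm|}{\mu}+\frac{|d_2(q)-V_\pm|}{V}\Big)dq=o_p(1). \tag{A.10}
$$

Pass to a subsequence on which $\mu_+/\mu_-\to\xi$ and $V_+/V_-\to\varphi$. Consider
$$
L_n(z)=-\frac{2\mu_-}{V_-}\{G(\gamma+\tau_nz)-G(\gamma)\}.
$$
By (A.10), its compensator converges in probability, uniformly on compact sets, to $-|z|/2$ on the left and $-\xi z/2$ on the right. The predictable variations of the martingale parts converge to $|z|$ and $\varphi z$. The two martingales are independent given $\mathcal T$.

On a compact set, the expected sum of the fourth powers of the jumps is at most
$$
C(\mu/V)^4n\rho\sup_qEd_4(q)\le C\|\Delta\|_\infty^2 .
$$
This tends to zero, because $\kappa\to0$ and the functions in Assumption 1-3 are equicontinuous.

Martingales whose predictable covariations converge to linear functions, and whose largest jump tends to zero in $L^2$, converge to the corresponding Brownian motions (Ethier and Kurtz, 1986, Theorem 7.1.4). Hence $L_n$ converges weakly on compact sets to (5). That process is continuous, tends to $-\infty$ in both directions, and has an almost surely unique maximizer. By (A.5), $(\hat\gamma-\gamma)/\tau_n$ is tight. The argmax theorem (Kim and Pollard, 1990, Theorem 2.7) gives convergence of the maximizers. Every subsequence has a further subsequence of this kind, which proves a).

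In b), eventually $h=h_*$, and $h^r+\lambda^{-1/2}=o(\kappa)$. By Lemma 1b), $U$ and $\pm W_\pm$ are within $o(\kappa)$ of $\Delta$ in $L^4(P)$, uniformly in $x$. Also $ER_\pm-4\sigma^2\to0$ uniformly. Substituting into the formulas for $d_1$ and $d_2$ proves b). ■

### Proof of Theorem 5

Condition on the pilot sample as above. Relations (A.9) and (A.10) did not use $\kappa\to0$. Put
$$
\theta=\min(2\mu_-/V_-,\,2\mu_+/V_+)\asymp\mu/V .
$$
By (A.4), $n\rho\theta\mu\asymp n\rho\theta^2V\asymp1$. For fixed $K$, Doob's and Markov's inequalities therefore give
$$
\sup_{|t-\gamma|\le K\rho}\Big\{\theta\Big|\sum_{I(t)}Z_i\Big|+\theta^2\sum_{I(t)}Z_i^2\Big\}=O_p(1). \tag{A.11}
$$

We have $\hat\delta\asymp\rho^{1/2}$ and $\hat\gamma-\gamma=O_p(\rho)$. Thus $\gamma\in\hat J\subset J$ with probability tending to one. A sum over one half of $\hat J$ differs from the sum over $I(\hat\gamma\pm\hat\delta)$ by a sum over $I(\hat\gamma)$, which is negligible by (A.11). Lemma 4 and (A.9) then give $\hat\theta/\theta\to_p1$.

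Direct calculation shows that, for all real $y$,
$$
y-y^2/4\le\psi(y)\le y,\qquad |\psi'(y)-1|\le|y|/2,\qquad e^{\psi(y)}\le1+y+y^2/2. \tag{A.12}
$$

*Coverage.* Consider $LR(\gamma)$. By (A.5) and $\psi(y)\le y$, all sums with $|t'-\gamma|\ge K\rho$ are negative, except with probability at most $C/K+o(1)$. For $|t'-\gamma|\le K\rho$, replacing $\hat\theta$ by $\theta$ changes the sums by $o_p(1)$ uniformly. This follows from (A.11) and the derivative bound in (A.12).

Given $\mathcal T$, the exponential formula for Poisson processes and (A.12) show that
$$
\exp\Big\{\sum_{I(t')}\psi(-\theta Z_i)-n_1\int_\gamma^{t'}\big(-\theta d_1+\tfrac12\theta^2d_2\big)\Big\},\qquad t'\ge\gamma,
$$
is a nonnegative supermartingale starting at one. We have $-\theta\mu_++\theta^2V_+/2\le0$. By (A.10), the subtracted integral, including its factor $n_1$, is therefore bounded above on $[\gamma,\gamma+K\rho]$ by a $\mathcal T$-measurable $o_p(1)$.

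For $0<z'<z$, the maximal inequality shows that the sums on the right exceed $z'/2$ with conditional probability at most $e^{-z'/2}+o_p(1)$. The same holds on the left, and the two sides are independent given $\mathcal T$. Hence
$$
\liminf P\{LR(\gamma)\le z\}\ge(1-e^{-z'/2})^2-C/K .
$$
Let $K\to\infty$ and $z'\uparrow z$.

*Diameter.* Let $t\in\hat J$ with $t\le\gamma-K\rho$, and choose $t'=\gamma$. By (A.12), (A.9), and Lemma 4 with a small fixed $\epsilon$,
$$
LR(t)\ge2\hat\theta\Big\{-\sum_{I(t)}Z_i-\frac{\hat\theta}4\sum_{I(t)}Z_i^2\Big\}\ge2\hat\theta n_1|t-\gamma|\Big(\mu_--\frac{\theta V_-}4-C\epsilon\mu\Big)\ge cK .
$$
The last step uses $\theta V_-\le2\mu_-$. The bound holds for all such $t$ simultaneously, except with probability at most $C/K+o(1)$. The case $t\ge\gamma+K\rho$ is symmetric. For large $K$, all these points are excluded from $\mathcal C$. ■

### Proof of Theorem 6

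The assumptions make $\mathsf F$ twice continuously differentiable in operator norm. At each $q\in(0,1)$, the operators $\mathsf F$, $\bar{\mathsf F}$, and $\mathsf F'$ are bounded below by positive multiples of the identity.

Let $t\in[\gamma_{j-1},\gamma_j]\cap(0,1)$. Subtracting $m_j$ from the response and solving the two least squares problems gives
$$
S(t)=E\{Y-m_j(X)\}^2-y_1(t)-y_2(t),\qquad y_1=\langle a,\mathsf F^{-1}a\rangle,\quad y_2=\langle b,\bar{\mathsf F}^{-1}b\rangle,
$$
where
$$
a=\sum_{i<j}\{\mathsf F(\gamma_i)-\mathsf F(\gamma_{i-1})\}(m_i-m_j),\qquad b=\sum_{i>j}\{\mathsf F(\gamma_i)-\mathsf F(\gamma_{i-1})\}(m_i-m_j)
$$
do not depend on $t$. Put $g=\mathsf F^{-1}a$ and $k=\bar{\mathsf F}^{-1}b$. Then $-y_1'=\langle g,\mathsf F'g\rangle$ and $y_2'=\langle k,\mathsf F'k\rangle$. If $a$ and $b$ are nonzero, a second differentiation gives
$$
\{\log(-y_1')\}'=\frac{\langle g,(\mathsf F''-2\mathsf F'\mathsf F^{-1}\mathsf F')g\rangle}{\langle g,\mathsf F'g\rangle},\qquad (\log y_2')'=\frac{\langle k,(\mathsf F''+2\mathsf F'\bar{\mathsf F}^{-1}\mathsf F')k\rangle}{\langle k,\mathsf F'k\rangle}. \tag{A.13}
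$$
Condition (6) says precisely that the first quotient is at most the second for all nonzero $g,k\in\mathcal M$.

a) Under (6), $y_2'/(-y_1')$ is nondecreasing. Hence $S'$ can change sign within a regime only from positive to negative, and $S$ is minimized at an endpoint. If $a=0$, then $S$ is nonincreasing on the regime. If $b=0$, it is nondecreasing. These cases include the first and last regimes, respectively. The overall minimum is therefore attained at a true threshold.

b) Suppose that (6) fails at $q_0$. Choose $g$ and $k$ for which the first quotient in (A.13) exceeds the second at $q_0$. Rescale them so that the denominators agree, and set $a=\mathsf F(q_0)g$ and $b=\bar{\mathsf F}(q_0)k$. Then $y_1+y_2$ has zero first derivative and negative second derivative at $q_0$.

Choose $\gamma_1<q_0<\gamma_2$ close to $q_0$, and let
$$
m_1=\mathsf F(\gamma_1)^{-1}a,\qquad m_2=0,\qquad m_3=\bar{\mathsf F}(\gamma_2)^{-1}b .
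$$
The middle regime has exactly these vectors $a$ and $b$, so $S(q_0)<\min\{S(\gamma_1),S(\gamma_2)\}$.

If $s>2$, place the additional thresholds in $(\gamma_2,1)$, initially with zero jumps. Since $S$ is nondecreasing there, we still have $S(q_0)<\min_jS(\gamma_j)$. These finitely many values of $S$ are continuous in $(m_1,\dots,m_{s+1})$. The strict inequality thus survives a small perturbation that makes the $m_j$ distinct and places them in the given dense subspace. ■

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Bai, J., 1997. Estimating multiple breaks one at a time, Econometric Theory 13, 315–352.

Bai, J., Perron, P., 1998. Estimating and testing linear models with multiple structural changes, Econometrica 66, 47–78.

Catoni, O., 2012. Challenging the empirical mean and empirical variance: A deviation study, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 48, 1148–1185.

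Chan, K.S., 1993. Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model, Annals of Statistics 21, 520–533.

Chen, S.X., Qin, Y.-L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing, Annals of Statistics 38, 808–835.

Chiou, Y.-Y., Chen, M.-Y., Chen, J., 2017. Nonparametric regression with multiple thresholds: Estimation and inference, arXiv:1705.09418.

Ethier, S.N., Kurtz, T.G., 1986. Markov Processes: Characterization and Convergence, New York: Wiley.

Fischer, A., Picard, D., 2020. On change-point estimation under Sobolev sparsity, Electronic Journal of Statistics 14, 1648–1689.

Gonzalo, J., Pitarakis, J.-Y., 2002. Estimation and model selection based inference in single and multiple threshold models, Journal of Econometrics 110, 319–352.

Hansen, B.E., 1999. Threshold effects in non-dynamic panels: Estimation, testing, and inference, Journal of Econometrics 93, 345–368.

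Hansen, B.E., 2000. Sample splitting and threshold estimation, Econometrica 68, 575–603.

Henderson, D.J., Parmeter, C.F., Su, L., 2014. Nonparametric threshold regression: Estimation and inference, Working Paper, University of Miami.

Kim, J., Pollard, D., 1990. Cube root asymptotics, Annals of Statistics 18, 191–219.

Korostelev, A., Lepski, O., 2008. On a multi-channel change-point problem, Mathematical Methods of Statistics 17, 187–197.

Mohr, M., Selk, L., 2020. Estimating change points in nonparametric time series regression models, Statistical Papers 61, 1437–1463.

Newey, W.K., Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates, Electronic Journal of Statistics 3, 1305–1321.

Valiant, P., 2011. Testing symmetric properties of distributions, SIAM Journal on Computing 40, 1927–1968.

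Wang, R., Shao, X., 2023. Dating the break in high-dimensional data, Bernoulli 29, 2879–2901.

Yu, P., Phillips, P.C.B., 2018. Threshold regression with endogeneity, Journal of Econometrics 203, 50–68.
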